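# Fisher Information of Distortion-Optimal Vector Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward adaptive coders estimate the source scale from quantized data. For scalar quantizers, Jörnsten and Yu found that designing for distortion costs little or no Fisher information. We ask whether this remains true for vector quantizers. We consider spherically symmetric generalized Gaussian blocks with shape $\nu$, at a fixed rate of $R$ nats per sample, as the block length grows. We find the exact trade-off between distortion and information on the scale.

Put $D=e^{-2R}$. Fixed-rate quantizers within $o(1)$ of the minimum block distortion retain, in the limit, the fraction $(1-\nu D/(1-D))_+$ of this information. The fraction is zero when $R\le\frac12\log(1+\nu)$. Under an entropy constraint it is $(1-\nu D/(1+D))_+$, which equals $\tanh R$ for Gaussian data. We also find the information retained on every score of bounded degree. For i.i.d. Gaussian data, scale is the only parameter of the marginal distribution that can be lost.

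**Index terms:** Vector quantization, Fisher information, backward adaptation, generalized Gaussian distribution, entropy constraint.

## 1 Introduction

A backward adaptive coder uses its quantizer output twice: to reconstruct the data, and to estimate the model for the next batch. Jörnsten and Yu [6] compared these two demands for scalar quantization of generalized Gaussian (GG) data. They showed that the distortion-optimal and estimation-optimal designs coincide for the Laplacian, and found numerically that they perform alike for other shapes. They also observed that an entropy constraint brings the two designs together.

Distortion is reduced further by quantizing blocks. How much Fisher information does the best block quantizer leave for adaptation?

Earlier work on quantization for inference treats fine quantization in a fixed dimension (cf. [3], [4]), or bounds the information available to quantizers designed for estimation (cf. [1]). Closest to our question are Kipnis and Reeves [7], who compare estimation from a *random* spherical code with estimation in Gaussian noise, and Weissman and Ordentlich [12], who determine the empirical distributions of codes that approach the rate-distortion function. These results do not determine the Fisher information of an optimal quantizer. Indeed, we will see that codes approaching the rate-distortion function can retain any fraction of it.

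We give two analyses. The first finds the least distortion compatible with a given amount of information on the scale. It shows that the agreement found in [6] fails for long blocks. At rates up to $\frac12\log_2 3\approx0.79$ bits per sample, the optimal fixed-rate quantizer for Gaussian data is asymptotically blind to scale. An entropy constraint removes this blindness at all rates exactly when $\nu\le2$, which covers the shapes usual in subband coding.

The second analysis treats other parameters. Optimal codebooks are not known explicitly, but optimality turns out to determine their Fisher information for all scores of bounded degree.

Section 2 treats the scale and Section 3 general scores. Section 4 gives numerical values, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Estimation of the Scale Parameter

Let the block $X\in\mathbb R^d$ have density proportional to
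$$\lambda^d\exp\{-(\lambda\alpha\|x\|)^\nu\},$$
where $\nu>0$ is fixed and $\alpha$ is chosen so that $E\|X\|^2=d$ at $\lambda=1$. For $d=1$ this is the model of [6]. For $\nu=2$ the coordinates are i.i.d. Gaussian. For other shapes they are uncorrelated but dependent. We design and evaluate quantizers at $\lambda=1$.

Write $r=\|X\|$ and $U=X/r$. These are independent, $U$ has the uniform law $\sigma$ on the unit sphere, and $(\alpha r)^\nu$ is Gamma$(d/\nu)$. Let $S$ be $(\alpha r)^\nu$ standardized to mean 0 and variance 1. The score for $\lambda$ is $-\sqrt{\nu d}\,S$, so continuous data carry the information $I_c=\nu d$.

A quantizer consists of a measurable index $J=J(X)\in\mathbb N$ and codewords $c_j$. Its block distortion is $MSE=E\|X-c_J\|^2$. The score of $J$ is the conditional mean of the score of $X$. With $\hat S=E[S|J]$, the *efficiency* of the quantizer is therefore
$$\eta_d=I_q/I_c=E\hat S^2=1-E(S-\hat S)^2 .$$

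Fix $R>0$ and put $D=e^{-2R}$. Logarithms are natural. We consider two classes:

- **fixed rate:** $J$ takes at most $e^{dR}$ values, and we set $A=1-D$;
- **entropy constrained:** $H(J)\le dR$, and we set $A=1+D$.

With $\gamma$ denoting Euler's constant, define
$$B_d=dD+D\log\big(2\pi dD(1-D)\big)-2\gamma D+\frac{1-D}{\nu},$$
$$\Psi(\eta)=D\log\frac1{1-\eta}-\frac{A\eta}{\nu},\qquad \Psi(1)=\infty .$$

**Theorem 2.1** *Fix $\nu$, $R$ and one of the two classes, and let $d\to\infty$.*

*(a) If a sequence of quantizers in the class has $\eta_d\to\eta$, then $\liminf(MSE-B_d)\ge\Psi(\eta)$. The same holds along subsequences.*

*(b) For every $\eta\in[0,1)$, some sequence in the class satisfies*
$$\eta_d\to\eta,\qquad MSE-B_d\to\Psi(\eta).\tag{1}$$

Proof: See Appendix.

Call a sequence **distortion-optimal** if its $MSE$ is within $o(1)$ of the infimum over its class. This includes the exact minimizers, such as the population $k$-means solutions with $k=\lfloor e^{dR}\rfloor$.

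**Corollary 2.1** *Every distortion-optimal sequence satisfies (1) with $\eta$ equal to*
$$\eta^*=\Big(1-\frac{\nu D}{1-D}\Big)_+\ \ \text{(fixed rate)},\qquad 
\eta^*=\Big(1-\frac{\nu D}{1+D}\Big)_+\ \ \text{(entropy constrained)}.$$

Proof: The strictly convex function $\Psi$ has its minimum on $[0,1]$ at $\eta^*=(1-\nu D/A)_+$. By (b), $\limsup(MSE-B_d)\le\Psi(\eta^*)$. By (a), every limit point of $\eta_d$ equals $\eta^*$, and (1) follows. ∎

**Remark 2.1** *At fixed rate, $\eta^*=0$ exactly when $R\le\frac12\log(1+\nu)$. Under an entropy constraint, $\eta^*=0$ exactly when $\nu>2$ and $R\le\frac12\log(\nu-1)$. For $\nu=2$ the two efficiencies are $(2-\coth R)_+$ and $\tanh R$.*

The formulas have a reverse water-filling interpretation. The radius behaves as one extra Gaussian coordinate of variance $A/\nu$, which is worth describing only if $A/\nu>D$. A fixed-rate quantizer can respond to the radius only through the norm of the codeword, and this contributes $1-D$ to $A$. An entropy-coded quantizer can also give larger blocks longer descriptions, which contributes a further $2D$.

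## 3 Estimation of General Parameters

Suppose the source is embedded in another model, with score $F$. The quantized data then carry the information $E(E[F|J])^2$. Let $h_a$ be the orthonormal Hermite polynomials. We say that $F=F_d$ has *bounded degree* if
$$F(S,U)=\sum_{a=0}^N\sum_{k=0}^N h_a(S)f_{ak}(U),$$
where $N$ is fixed, $f_{ak}$ is a spherical harmonic of degree $k$, and the norms $\|f_{ak}\|$ in $L^2(\sigma)$ are bounded in $d$. The harmonics may depend on the quantizer.

**Theorem 3.1** *Let a sequence in either class satisfy (1) with $\eta<1$. For every $F$ of bounded degree,*
$$E\big(E[F|J]\big)^2=\sum_{a,k}\eta^a(1-D)^k\|f_{ak}\|^2+o(1),$$
*with $0^0=1$. In particular, this holds with $\eta=\eta^*$ for every distortion-optimal sequence.*

Proof: See Appendix.

No symmetry or randomness of the codebook is assumed. For Gaussian data the theorem covers every smooth model of the marginal distribution.

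**Corollary 3.1** *Let $\nu=2$ and take a distortion-optimal sequence in either class. Let the coordinates be i.i.d. from a family that is differentiable in quadratic mean at $N(0,1)$, with score $\sum_{k\ge1}\ell_kh_k$. The Fisher information $I_q$ of $J$ at that point satisfies*
$$\frac{I_q}{d}\to\eta^*\ell_2^2+\sum_{k\ne2}(1-D)^k\ell_k^2 .$$

Proof: See Appendix.

**Remark 3.1** *The limit can vanish only if the score is a multiple of the scale score $h_2$. In particular, a positive fraction of the information on the GG shape, at $\nu=2$, survives at every rate.*

## 4 Numerical Values

The table evaluates the limit $\eta^*$ of Corollary 2.1.

| Bits per sample | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\nu=1$, fixed rate | 0 | 0 | 0.667 | 0.933 |
| $\nu=1$, entropy constrained | 0.586 | 0.667 | 0.800 | 0.941 |
| $\nu=2$, fixed rate | 0 | 0 | 0.333 | 0.867 |
| $\nu=2$, entropy constrained | 0.172 | 0.333 | 0.600 | 0.882 |

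Consider Gaussian data at a fixed rate of half a bit. In the limit, the optimal quantizer retains half of the information on the mean. It retains a quarter of the information on a difference in scale between the two halves of the block, whose score is harmonic of degree 2. It retains none on their common scale.

The loss is cheap to repair. By Theorem 2.1, raising the efficiency from 0 to 0.9 adds $\Psi(0.9)\approx0.93$ to a block distortion of about $d/2$.

## 5 Concluding Remarks

For long blocks, distortion is insensitive to a demand for good scale estimates, since any efficiency below one costs $O(1/d)$ per sample. Estimation, however, is very sensitive to the last $O(1/d)$ of distortion. A designer who minimizes distortion alone may discard almost all the information that backward adaptation needs.

Our results are limits at fixed $R$ and $\nu$, without rates of convergence. For $\nu\ne2$ they rely on spherical symmetry. Quantizers designed for i.i.d. non-Gaussian coordinates are not covered.

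## Appendix

### Preliminaries

Put $m=d-1$, and define $\theta_0\in(0,\pi/2)$ by $\sin\theta_0=\sqrt D$. We use the following standard properties of the gamma law. The variable $S$ converges to $N(0,1)$, together with its moments and its differential entropy. Also
$$\sqrt d\log\frac r{\sqrt m}=\frac S{\sqrt\nu}+o_P(1),\qquad mE\log\frac{r^2}m\to1-\frac2\nu .\tag{2}$$
The second relation follows from $\log Er^2-E\log r^2=2/(\nu d)+O(d^{-2})$. Both $\sqrt d\log(r/\sqrt m)$ and $r-\sqrt d$ have bounded moments of each order.

A cap of angle $\theta$ has measure $\Omega(\theta)=b_d\int_0^\theta\sin^{d-2}t\,dt$, where $b_d\sim\sqrt{d/2\pi}$. For $\theta\le\pi/2$,
$$\frac{b_d}m\le\frac{\Omega(\theta)}{\sin^m\theta}\le\min\Big(1,\frac{b_d}{m\cos\theta}\Big),\qquad 
\Omega(\theta)\sim\frac{\sin^m\theta}{\sqrt{2\pi d}\,\cos\theta},\tag{3}$$
the last uniformly on compact subsets of $(0,\pi/2)$. Hence, for a unit vector $v$, the hazard rate of $\langle U,v\rangle$ at $x\in(0,1)$ lies between $mx$ and $m/(1-x^2)$.

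We need to know that caps cannot be arranged better than at random, even locally. Hoehner and Kur [5] prove a global statement of this kind for $e^{o(\sqrt d)}$ antipodal caps, also by passing to Gaussian half-spaces. Our argument combines the usual normal comparison method (cf. [9], [10]) with the idea that independent perturbations make extremes Poisson (cf. [11]). Write $\phi$ and $\bar\Phi$ for the standard normal density and tail.

**Lemma A.1** *Let $Z_i$ be finitely many jointly Gaussian $N(0,1)$ variables. Let $a_i\ge a\ge2$ and $\mu=\sum\bar\Phi(a_i)$. Then*
$$P(Z_i\le a_i\text{ for all }i)\ge e^{-\mu}-\epsilon(a),$$
*where $\epsilon(a)$ depends only on $a$ and tends to 0 as $a\to\infty$.*

Proof: Let $Z_i^s=\sqrt{1-s}\,Z_i+\sqrt s\,Z_i'$ with independent standard normal $Z_i'$. Let $\Pi(s)=P(Z^s_i\le a_i\text{ for all }i)$, and put $\tau=1/a$.

The bivariate normal density with correlation $-x\in(-1,0]$ satisfies
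$$\phi_2(a_i,a_j;-x)\le\phi(a_i)\phi(a_j)e^{-xa_ia_j},$$
because $(1-x^2)^{-1/2}\le\exp\{x^2/(2(1-x^2))\}$. By Plackett's identity [10], the derivative of the orthant probability in the $(i,j)$ correlation is $\phi_2$ times a conditional probability. So only pairs with $\rho_{ij}=EZ_iZ_j<0$ can increase $\Pi$, and
$$\Pi(\tau)-\Pi(0)\le\tau\sum_{i<j}|\rho_{ij}|\phi(a_i)\phi(a_j)e^{-|\rho_{ij}|a_ia_j/2}
\le\tau\sum_{i<j}\frac{\phi(a_i)\phi(a_j)}{a_ia_j}\le2\tau\mu^2 .$$

Let $u_i=P(Z_i^\tau>a_i|Z)$, so that $Eu_i=\bar\Phi(a_i)$. By considering the sum of two conditionally independent copies of $Z_i^\tau$, we get
$$Eu_i^2\le\bar\Phi\big(a_i/\sqrt{1-\tau/2}\big)\le\bar\Phi(a_i)e^{-a/4}.$$
Since $\prod(1-u_i)\ge e^{-\sum u_i}-\sum u_i^2$, Jensen's inequality gives $\Pi(\tau)\ge e^{-\mu}-\mu e^{-a/4}$. This proves the lemma for $\mu\le a^{1/4}$. For larger $\mu$, use $e^{-\mu}\le e^{-a^{1/4}}$. ∎

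We next define a slightly blurred copy $U'$ of $U$. Put $\varepsilon=(\log d)/d$. Take $U'$ uniform, take $G$ standard Gaussian in $U'^\perp$, and set
$$U=(U'+\varepsilon G)/n,\qquad n=(1+\varepsilon^2\|G\|^2)^{1/2}.$$
Given $\|G\|$, this is a uniform pair at a fixed angle. Thus the pair is exchangeable and $U$ is independent of $\|G\|$. Also $n\to1$ in probability. We take $(U,U',G)$ independent of $r$.

**Lemma A.2** *Fix $K\ge1$ and a compact interval $\mathcal I\subset(0,\pi/2)$. The following hold uniformly over caps with angles in $\mathcal I$.*

*(a) If $\sum\sigma(C_i)\le K$, the sets $O_i$ are measurable, and $\mathcal E_i=\{U\in C_i,\ U'\in O_i\}$, then*
$$P\Big(\bigcup\mathcal E_i\Big)\le1-\exp\Big(-\sum P(\mathcal E_i)\Big)+o(1).$$

*(b) If $C,\tilde C$ are concentric and $1/K\le\sigma(C)/\sigma(\tilde C)\le K$, then the laws of $U'$ given $U\in C$ and given $U\in\tilde C$ differ by $o(1)$ in total variation.*

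Proof: (a) The family is finite. Write $C_i=\{u:\langle u,v_i\rangle\ge x_i\}$, and let $x_->0$ be the least cosine on $\mathcal I$. Put $n_0=(1+\varepsilon^2d)^{1/2}$ and
$$L_i=\{\langle U',v_i\rangle+\varepsilon\langle G,v_i\rangle\ge n_0x_i\}=\{\langle U,v_i\rangle\ge x_in_0/n\}.$$
We have $d|\log(n/n_0)|\le(\log d)^2\,\big|\|G\|^2-d\big|/d$. Independence and the upper hazard bound give, for a constant $c$,
$$P(L_i\triangle\{U\in C_i\})\le\sigma(C_i)\,E\big(e^{cd|\log(n/n_0)|}-1\big)=o(\sigma(C_i)).$$
We may therefore replace $\{U\in C_i\}$ by $L_i$ throughout.

Let $a=x_-(\log d)/4$. For large $d$,
$$n_0x_i-\varepsilon a\ge x_i+x_-(\log d)^2/(5d).$$
By the lower hazard bound and a union bound, with probability $1-o(1)$ we have $\langle U',v_i\rangle\le n_0x_i-\varepsilon a$ for all $i$. Given such a $U'$, each $L_i$ is empty or is a half-space for $G$ at distance at least $a$ from the origin. Apply Lemma A.1 to those $i$ with $U'\in O_i$. Then average over $U'$ and use Jensen's inequality.

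(b) Both laws are invariant under rotations fixing the center $v$, so it suffices to compare the laws of $\langle U',v\rangle$. Given $x=\langle U,v\rangle$ and $\|G\|$, this variable is distributed as
$$\big(x+\varepsilon\|G\|\sqrt{1-x^2}\,\omega\big)/n,$$
where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{m}$. By Scheffé's lemma, $\sqrt d\,\omega\to N(0,1)$ in total variation. Under either conditioning, the lower hazard bound places $x$ within $O_P(1/d)$ of the cosine of the angle of $C$. The noise has scale of order $(\log d)/d$. So the shift is negligible relative to the noise, and the ratio of the noise scales tends to 1. ∎

**Lemma A.3** *Let $F_d$ be bounded in $L^4$, let $f_d$ be $\mathcal G_d$-measurable, and let $0\le N_d=|F_d-f_d|+o_P(1)$. Then*
$$\|N_d\|_2\ge\|F_d-E[F_d|\mathcal G_d]\|_2-o(1).$$

Proof: Let $[\cdot]$ denote clipping to $[-K,K]$. Then $|[F_d]-[f_d]|$ is at most $N_d$ plus a bounded $o_P(1)$ term. Hence $\|F_d-[f_d]\|_2\le\|N_d\|_2+\|F_d\|_4^2/K+o(1)$. Since $[f_d]$ is $\mathcal G_d$-measurable and $K$ is arbitrary, the lemma follows. ∎

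### Proof of Theorem 2.1(a)

Passing to a subsequence, we may assume that $MSE-B_d$ is bounded above.

*Step 1: decomposition.* Write $c_j=\|c_j\|v_j$ with $\|v_j\|=1$. Let $\Theta$ be the angle between $U$ and $v_J$, and put $\theta=\min(\Theta,\pi/2)$ and $Y=\Omega(\Theta)$. With $\psi(z)=z-1-\log z$, define
$$W_1=mD\,\psi\Big(\frac{r^2\sin^2\theta}{mD}\Big),\qquad W_2=\|X-c_J\|^2-r^2\sin^2\theta,\qquad W=W_1+W_2,$$
$$\xi=\log\frac{\sin^m\theta}{Y\sqrt{2\pi d(1-D)}},\qquad \Lambda=dR+\log Y+\xi .$$
Both $W_1$ and $W_2$ are nonnegative, and $W_2=(r\cos\theta-\|c_J\|)^2$ when $\Theta\le\pi/2$. Direct substitution gives
$$\|X-c_J\|^2=W+2D\Lambda+mD\big(1+\log(r^2/m)\big)+D\log\big(2\pi dD(1-D)\big).$$
By (2),
$$MSE-B_d=EW-\frac{1+D}\nu+2D(E\Lambda+\gamma)+o(1).\tag{4}$$

Let $p_j=P(J=j|r)$ and $V=Y/p_J$. Write $C_j(w)$ for the cap with center $v_j$ and measure $\min(w,1)$. If $V\le t$, then $U\in\bigcup_jC_j(tp_j)$. Hence $P(V\le t)\le t$, and $E\log V\ge-1$. Moreover, with $I(S;J)=H(J)-H(J|r)$ the mutual information,
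$$E\Lambda=E\log V+I(S;J)+\big(dR-H(J)\big)+E\xi.\tag{5}$$

By (3), $\xi\ge-\frac12\log(2\pi d)$, so (4) and (5) give $EW=O(\log d)$. Fix a small $\delta>0$. If $|\theta-\theta_0|>\delta$ and $r^2/m$ is close enough to 1, then $W_1$ is at least a constant times $d$. Markov's and Chebyshev's inequalities give
$$P(|\theta-\theta_0|>\delta)=O((\log d)/d).$$
On the complementary event, $\xi=\log(\cos\theta/\cos\theta_0)+o(1)$. Therefore $\xi\to0$ in probability and $\liminf E\xi\ge0$.

It follows that $EW$ and all four terms on the right of (5) are bounded. In particular $\log V$ is tight.

*Step 2: the directions.* Let $P$ denote the law of $(r,J,U')$. Define a second law $Q$ with the same $(r,J)$-marginal. Under $Q$, given $r$ and $J=j$, let $U'$ have its law conditional on $U\in C_j(p_j)$. We claim that for all indicators $\chi=\chi_d(r,J,U')$ and each $\delta\in[0,1]$,
$$E\log V\ge-\gamma+\delta E\chi-\log E_Qe^{\delta\chi}-o(1).\tag{6}$$

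Take compact intervals $\mathcal I_0\subset\operatorname{int}\mathcal I$ in $(0,\pi/2)$ with $\theta_0\in\operatorname{int}\mathcal I_0$. Given $r$, call $j$ regular if $C_j(p_j)$ has its angle in $\mathcal I_0$. Since $\Theta\to\theta_0$ in probability and $\log V$ is tight, $J$ is regular with probability tending to 1.

Fix $t>0$ and condition on $r$. If $J$ is regular and $Ve^{-\delta\chi}\le t$, then one of the events
$$\{U\in C_j(te^{\delta i}p_j),\ \chi(r,j,U')=i\},\qquad j\text{ regular},\ i\in\{0,1\},$$
occurs. For large $d$ these caps have angles in $\mathcal I$, and their total measure is at most $t(1+e)$. By Lemma A.2(b), the probabilities of the events sum to at most $tE_Q[e^{\delta\chi}|r]+o(1)$, uniformly in $r$. Lemma A.2(a) and Jensen's inequality give
$$P(Ve^{-\delta\chi}\le t)\le1-\exp(-tE_Qe^{\delta\chi})+o(1).$$

Put $V'=Ve^{-\delta\chi}$, and note that $P(V'\le t)\le et$. Along a subsequence with $E_Qe^{\delta\chi}\to z$, apply Fatou's lemma to
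$$E\log V'=\int_1^\infty P(V'>t)\frac{dt}t-\int_0^1P(V'\le t)\frac{dt}t .$$
The lower limit is at least $-\gamma-\log z$, the mean logarithm of an exponential variable of rate $z$. This proves (6). Taking $\chi=0$ gives $\liminf E\log V\ge-\gamma$.

*Step 3: the radius.* Put $w_j=e^{-dR}$ at fixed rate, and $w_j=P(J=j)$ under the entropy constraint. In both cases $P(Y/w_J\le t)\le t$, and $E\log(Y/w_J)$ is bounded by Step 1. So $\log(Y/w_J)$ is tight, and $m\log\sin\theta=\log w_J+O_P(\log d)$.

Define $y_j=-\sqrt{\nu d}\,(\log w_j+dR)/m$, which is zero at fixed rate. By (2),
$$\zeta:=\sqrt d\log\frac{r\sin\theta}{\sqrt{mD}}=\frac{S-y_J}{\sqrt\nu}+o_P(1).$$
Since $W_1=mD\psi(e^{2\zeta/\sqrt d})$ is tight, so are $\zeta$ and $y_J$. Expanding $r^2-r^2\sin^2\theta$ gives
$$r\cos\theta=\sqrt{d(1-D)}+\frac{(1-D)S+Dy_J}{\sqrt{\nu(1-D)}}+o_P(1).$$
Define $g_j$ by
$$\|c_j\|=\sqrt{d(1-D)}+\frac{(1-D)g_j+Dy_j}{\sqrt{\nu(1-D)}}.\tag{7}$$
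Since $W_2$ is tight, we obtain
$$W_1=\frac{2D}\nu(S-y_J)^2+o_P(1),\qquad W_2=\frac{1-D}\nu(S-g_J)^2+o_P(1).\tag{8}$$

By Lemma A.3, $\liminf EW_2\ge(1-D)(1-\eta)/\nu$ and $\liminf EW_1\ge2D(1-\eta)/\nu$. At fixed rate $y_J=0$, and Fatou's lemma improves the latter bound to $2D/\nu$. In both classes,
$$\liminf EW\ge(1+D-A\eta)/\nu .$$

*Step 4: conclusion.* Let $\Delta\ge0$ be the expected Kullback–Leibler divergence of the law of $S$ given $J$ from $N(\hat S,1-\eta_d)$. Convergence of the differential entropy of $S$ gives
$$I(S;J)=\tfrac12\log\frac1{1-\eta_d}+\Delta+o(1).\tag{9}$$
As $I(S;J)$ is bounded, $\eta<1$. Combining (4), (5) and (9),
$$MSE-B_d-\Psi(\eta)=\Big[EW-\frac{1+D-A\eta}\nu\Big]+2D\Big[(E\log V+\gamma)+\Delta+(dR-H(J))+E\xi\Big]+o(1).\tag{10}$$
Each of the five terms has a nonnegative lower limit. ∎

### Proof of Theorem 2.1(b)

The encoder below uses the exponential race behind the Poisson functional representation of Li and El Gamal [8]. Put $\beta=0$ at fixed rate and $\beta=1$ under the entropy constraint.

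*The codebook.* Let $q$ be the law of $\sqrt\eta$ times a standardized sum of a fixed number of independent signs. Denote its atoms by $g_k$ and their masses by $q_k$. Put
$$w_k=\exp\big(-dR-\beta g_k\sqrt{d/\nu}\big),\qquad M_k=\lfloor q_k/w_k\rfloor .$$
Group $k$ has $M_k$ codewords, with norm given by (7) for $g=g_k$ and $y=\beta g_k$. We have $\sum M_kw_k\le1$, which for $\beta=0$ is the fixed-rate constraint.

Let $\Theta_k,\theta_k,\xi_k,\zeta_k,\Lambda_k,W^{(k)}$ be the quantities of part (a) for the codeword of group $k$ closest to $U$ in angle. Put
$$V_k=M_k\Omega(\Theta_k),\qquad \Lambda_k'=\Lambda_k+\beta g_k\sqrt{d/\nu}=\log(V_k/q_k)+\xi_k+o(1).$$

First draw all directions independently and uniformly. Then $P(V_k\le t)\le t$ and $P(V_k>t)\le e^{-t}$. For fixed $\theta_1\in(\theta_0,\pi/2)$, we have $P(\Theta_k>\theta_1)\le\exp(-e^{cd})$ for some $c>0$. By (3), $\xi_k$ is bounded on $\{\Theta_k\le\theta_1\}$ and is $O(\log d)$ everywhere.

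Thus $\Lambda_k'$ has bounded moments of each order. So then do $\sqrt d\log(\sin\theta_k/\sqrt D)$, $\zeta_k$ and $\sqrt d(\cos\theta_k-\cos\theta_0)$. The inequalities
$$W_1\le2D\zeta^2\max\Big(1,\frac{r^2}{mD}\Big),\qquad W_2\le(r\cos\theta-\|c\|)^2+(r+\|c\|)^21_{\{\Theta>\pi/2\}}$$
show that $W^{(k)}$ is bounded in $L^2$.

Next fix $t_k>0$, and let $\Xi$ be the probability, given the codebook, that $V_k>t_k$ for all $k$. Then $E\Xi\to e^{-\sum t_k}$. Two independent uniform caps of measure $t_k/M_k$ have mean overlap $t_k^2/M_k^2=o(1/M_k)$. Using two independent inputs, we therefore get $E\Xi^2\to e^{-2\sum t_k}$. So $\Xi$ converges in probability.

By Markov's inequality, we can now fix deterministic codebooks for which $W^{(k)}$ and $\Lambda_k'$ are bounded in $L^2$, and the $V_k$ converge jointly in law to independent standard exponentials. The $V_k$ are independent of $S$. For these codebooks, (3) and the expansion (8) give
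$$\Lambda_k'=\log\frac{V_k}{q_k}+o_P(1),\qquad W^{(k)}=\frac{2D}\nu(S-\beta g_k)^2+\frac{1-D}\nu(S-g_k)^2+o_P(1).$$

*The encoder.* Let $f$ be the $N(0,1-\eta)$ density, and put $\bar f(s)=\sum q_kf(s-g_k)$. Choose the group $\kappa$ that minimizes $V_k/(q_kf(S-g_k))$, and send its closest codeword.

In the limit $d\to\infty$, given $S$, group $k$ is chosen with probability $q_kf(S-g_k)/\bar f(S)$, and the minimum is exponential with rate $\bar f(S)$. Write $E_\infty$ for expectation under this limit. The $L^2$ bounds give
$$E\Lambda_\kappa'\to-\gamma+E_\infty\log\frac{f(S-g_\kappa)}{\bar f(S)},\qquad 
EW\to\frac{2D(1-\beta)+A\,E_\infty(S-g_\kappa)^2}{\nu}.\tag{11}$$
By symmetry, $Eg_\kappa\to0$.

If $\beta=1$, we make $Eg_\kappa$ exactly zero. If it is positive, switch to the group with the most negative atom on a suitable subset of $\{g_\kappa>0\}$. Since $X$ has no atoms, a subset of probability $o(1)$ achieves equality. A negative mean is treated symmetrically. By the $L^2$ bounds, (11) is unchanged. Gibbs' inequality then gives $H(J)\le E\log(1/w_\kappa)=dR$. In both classes we now have $E\Lambda=E\Lambda_\kappa'$.

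*The limit.* Let the number of signs grow, so that $q\to N(0,\eta)$ and $\bar f\to\phi$. Since $f(s-g)$ decreases in $(s-g)^2$, we have $E_\infty[(S-g_\kappa)^2|S]\le S^2+\eta$. By Jensen's inequality, $|\log\bar f(s)|\le c(1+s^2)$ uniformly in $q$. Dominated convergence yields
$$E_\infty(S-g_\kappa)^2\to1-\eta,\qquad E_\infty\log\frac{f(S-g_\kappa)}{\bar f(S)}\to\tfrac12\log\frac1{1-\eta}.$$

Along a diagonal sequence, (4) gives $MSE-B_d\to\Psi(\eta)$. As $g_\kappa$ is a function of $J$, we have $\liminf\eta_d\ge\eta$. Finally, (5), (6) and (9) give
$$E\Lambda\ge-\gamma+\tfrac12\log\frac1{1-\eta_d}-o(1),$$
so $\limsup\eta_d\le\eta$. ∎

### Proof of Theorem 3.1

We use two classical facts about a spherical harmonic $f$ of degree $k$.

- In every dimension, $\|f\|_4\le3^{k/2}\|f\|_2$ (cf. [2]). Hence the $L^4$ and $L^2$ norms of polynomials of bounded degree on a sphere are comparable, uniformly in the dimension.
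- By the Funk–Hecke and Laplace formulas, the mean of $f$ over the parallel $\{u:\langle u,v\rangle=x\}$ is $P_k(x)f(v)$. Here $P_k(x)=E(x+i\sqrt{1-x^2}\,\omega)^k=x^k+O(1/d)$, with $\omega$ as in Lemma A.2.

For probability laws $\mu,\mu'$, the Cauchy–Schwarz inequality also gives
$$|\mu f-\mu'f|^2\le2\|\mu-\mu'\|_{TV}\,(\mu f^2+\mu'f^2).\tag{12}$$

*Step 1: after blurring, cells look like caps.* By (1) and (10), $E\log V\to-\gamma$ and $\Delta\to0$. In (6), let $\chi$ indicate a set on which $P-Q$ is largest. Since $\log E_Qe^{\delta\chi}\le\delta E_Q\chi+\delta^2$, we get $\limsup\|P-Q\|_{TV}\le\delta$ for every $\delta\in(0,1]$. Thus
$$\|P-Q\|_{TV}\to0 .$$

*Step 2: conditional means.* Let $f$ be a harmonic of degree $k$ with bounded norm. Since $Ef(U)f(U')=\|f\|^2EP_k(1/n)$, we have $f(U)-f(U')\to0$ in $L^2$.

Put $x'=\langle U',v_J\rangle$, which tends to $\sqrt{1-D}$ in probability, and let $\mathcal G$ be generated by $(r,J,x')$. Let $\mu$ and $\mu'$ be the laws of $U'$ given $\mathcal G$ under $P$ and $Q$. Then $\mu'$ is uniform on a parallel, and $\|\mu-\mu'\|_{TV}\to0$ in probability.

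The variable $\mu f^2$ has bounded mean. On the parallel, $f$ is a polynomial of degree at most $k$. The Paley–Zygmund inequality therefore gives $\mu'\{f^2\ge\frac12\mu'f^2\}\ge c$, where $c>0$ depends only on $k$. Whenever $\|\mu-\mu'\|_{TV}\le c/2$, this implies $\mu'f^2\le(4/c)\mu f^2$. So $\mu'f^2$ is tight, and (12) gives
$$E[f(U)|\mathcal G]=P_k(x')f(v_J)+o_P(1).$$
As $P_k(x')$ has a positive limit, $f(v_J)$ is tight, and the right side equals $(1-D)^{k/2}f(v_J)+o_P(1)$.

Lemma A.3, with $N_d=0$, now shows that $E[f(U)|\mathcal G]-E[f(U)|J]\to0$ in $L^2$. Since $S$ is $\mathcal G$-measurable,
$$E[h_a(S)f(U)|J]=E[h_a(S)|J]\,(1-D)^{k/2}f(v_J)+o_P(1).$$
By $\Delta\to0$, Pinsker's inequality and (12), we have $E[h_a(S)|J]=\tilde h_a(\hat S)+o_P(1)$, where
$$\tilde h_a(s)=\int h_a(s+\sqrt{1-\eta}\,z)\phi(z)\,dz .$$

Define a linear map $\mathcal K$ by $\mathcal K(h_af)=(1-D)^{k/2}\tilde h_af$. We have shown that every $F$ of bounded degree satisfies
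$$E[F|J]=(\mathcal KF)(\hat S,v_J)+o_P(1).\tag{13}$$

*Step 3: second moments.* The law of $v_J$ is unknown, but we can avoid it by applying (13) a second time. The map $h_a\mapsto\tilde h_a$ is triangular with unit diagonal. So $\mathcal K$ is invertible on functions of any fixed degree, with bounds independent of $d$. By the norm comparison, $(\mathcal KF)^2$ has bounded degree, and hence so does
$$\tilde F=\mathcal K^{-1}\big((\mathcal KF)^2\big).$$
Applying (13) to $F$ and to $\tilde F$ gives
$$(E[F|J])^2=E[\tilde F|J]+o_P(1).$$
Both $(E[F|J])^2$ and $E[\tilde F|J]$ are bounded in $L^2$, so their means differ by $o(1)$. Since the moments of $S$ converge, $E\tilde F$ equals, up to $o(1)$,
$$\int\tilde F\,d\big(N(0,1)\otimes\sigma\big)=\int\mathcal K\tilde F\,d\big(N(0,\eta)\otimes\sigma\big)=\int(\mathcal KF)^2\,d\big(N(0,\eta)\otimes\sigma\big).$$
Mehler's formula gives $\tilde h_a(\sqrt\eta\,z)=\eta^{a/2}h_a(z)$. By orthogonality, the last integral is $\sum\eta^a(1-D)^k\|f_{ak}\|^2$. ∎

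### Proof of Corollary 3.1

The block score divided by $\sqrt d$ is $\sum\ell_kT_k$, where the variables $T_k=d^{-1/2}\sum_ih_k(X_i)$ are orthonormal. Conditional expectation is a contraction, so we may assume the sum is finite. Now $T_2=S$. By Theorem 3.1, it suffices to show that for $k\ne2$, $T_k$ is within $o(1)$ in $L^2$ of a spherical harmonic of degree $k$ in $U$.

Give polynomials the Fischer inner product, in which monomials are orthogonal and $\|x_1^{k_1}\cdots x_d^{k_d}\|_*^2=\prod k_i!$. Multiplication by $r^2=\sum x_i^2$ is adjoint to the Laplacian $\nabla^2$. For homogeneous $p$,
$$\nabla^2(r^2p)=r^2\nabla^2p+(2d+4\deg p)\,p,$$
so $\|r^2p\|_*^2\ge2d\|p\|_*^2$.

Decompose $t=(d\,k!)^{-1/2}\sum x_i^k$ orthogonally as $t_0+r^2p$, with $t_0$ harmonic. For $k\ne2$, $\|\nabla^2t\|_*$ is bounded in $d$. From
$$\|r^2p\|_*^2=\langle\nabla^2t,p\rangle_*\le\|\nabla^2t\|_*\,\|r^2p\|_*/\sqrt{2d}$$
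we get $\|t-t_0\|_*=O(d^{-1/2})$.

The map $e^{-\nabla^2/2}$ is an isometry from the Fischer norm to Gaussian $L^2$. It sends $t$ to $T_k$ and fixes $t_0$. Hence $T_k=r^kt_0(U)+o(1)$ in $L^2$. Since $r^k/d^{k/2}\to1$ in $L^2$ and $r$ is independent of $U$, the harmonic $d^{k/2}t_0(U)$ has the required property. ∎

## References

[1] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information", *J. Mach. Learn. Res.*, vol 21, 2020

[2] W. Beckner, "Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$", *Proc. Natl. Acad. Sci. USA*, vol 89, pp 4816-4819, 1992

[3] R. Cabral Farias and J.-M. Brossier, "Optimal scalar quantization for parameter estimation", arXiv:1310.6945

[4] R. Gupta and A. O. Hero, "High-rate vector quantization for detection", *IEEE Trans. Inform. Theory*, vol 49, 2003

[5] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions", arXiv:2501.10607

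[6] R. Jörnsten and B. Yu, "Insensitivity of adaptive quantization to model estimation in wavelet subband coding", manuscript; presented in part at ISIT, 1998

[7] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data", *IEEE Trans. Inform. Theory*, vol 67, 2021

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems", *IEEE Trans. Inform. Theory*, vol 64, 2018

[9] W. V. Li and Q.-M. Shao, "A normal comparison inequality and its applications", *Probab. Theory Related Fields*, vol 122, pp 494-508, 2002

[10] R. L. Plackett, "A reduction formula for normal multivariate integrals", *Biometrika*, vol 41, pp 351-360, 1954

[11] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems", *Ann. Probab.*, vol 33, pp 82-113, 2005

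[12] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes", *IEEE Trans. Inform. Theory*, vol 51, 2005
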